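\documentclass[twocolumn,aps,pra,amsmath,amssymb,floatfix]{revtex4-2}
\usepackage{amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short exchange proof of the error floor of exact bitwise marginal decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Many fast decoders for quantum low-density parity-check (qLDPC) codes estimate the posterior probability of each fault and round the estimates one by one. Hu, Wang, Luo, Xiang and Zhao recently showed that, under phenomenological noise, this rule can fail to reproduce the syndrome even with exact marginals, and bounded the failure probability from below by a power of the noise rate that does not depend on the code distance. However, their proof requires a classification of higher-weight errors to determine the signs of small marginal shifts. Here, we give a short, self-contained proof that computes no such shift. An exact \emph{exchange argument} shows that the decoder cannot select the same block of one or two faults both before and after that block is traded for an equally likely one. Repeated exchanges lead back to the initial syndrome, on which a consistent decoder would have to return two different corrections. The proof recovers the full theorem, removes its assumption on low-weight kernel vectors, and lowers the required number of noisy measurement rounds from five to three.
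\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A fault-tolerant quantum computer relies on a classical decoder to turn noisy syndrome measurements into corrections~\cite{Dennis2002}. For quantum low-density parity-check (qLDPC) codes, which promise a small qubit overhead~\cite{Breuckmann2021,Bravyi2024}, a common strategy is to estimate the marginal probability of each fault and keep the faults that are more likely present than absent. Belief propagation works in this way~\cite{Kschischang2001,Poulin2008}. Because the decisions are made separately, the resulting correction need not match the observed syndrome.

Degeneracy is a well-known source of such failures. Poulin and Chung gave a two-qubit example in which symmetry defeats any decision based on single-qubit marginals~\cite{Poulin2008}, and symmetric stabilizers and graph reflections are known to trap iterative decoders on larger codes~\cite{Raveendran2021,Fregona2026}. Repeated measurements create further degeneracies in time. Chytas, Raveendran and Vasi\'c characterized these temporal codewords and showed, under an isolation assumption, that they cause isotropic message passing to fail on errors of constant weight~\cite{Chytas2026}. Exact marginals, however, depend on the entire decoding graph, which may break a local symmetry.

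Hu, Wang, Luo, Xiang and Zhao overcame this difficulty and proved a distance-independent error floor for the exact marginal decoder, which motivates their neural triage decoder~\cite{Hu2026}. They construct a syndrome with two equally likely minimum-weight explanations, so that the relevant marginals tend to $1/2$, and then determine how these marginals are displaced. For explanations of weight $\kappa$ and minimum qubit degree $\nu$, this involves classifying every compatible error up to weight $\kappa+\nu$, optimizing a partition of the neighboring checks, and treating three cases, one of which compares two placements in time.

In this work, we prove their theorem without examining the contribution of any individual higher-weight error. We keep the space--time construction of Ref.~\cite{Hu2026}, but compare the decoder's outputs on several related syndromes. A single injection handles errors of all weights at once and shows that these outputs cannot all be consistent. The complete argument consists of one lemma, one proposition and a short deduction, and it uses no external result.

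\section{Results}
\label{sec:results}

\subsection*{Syndrome inconsistency of the marginal decoder}

Let $H$ be the binary matrix of a detector error model, so that an error $e$ has syndrome $s=He$. We identify binary vectors with their supports and write $\oplus$ for addition modulo two. An error with syndrome $s$ is called an \emph{explanation} of $s$. The exact bitwise marginal decoder returns
\begin{equation}
\begin{aligned}
\hat e(s)&=\{f:\pi_f(s)>1/2\},\\
\pi_f(s)&=\Pr(f\in e\mid He=s).
\end{aligned}
\label{eq:decoder}
\end{equation}
These are maximum-a-posteriori decisions with ties resolved to zero, as in Ref.~\cite{Hu2026}. The decoder is \emph{consistent} on $s$ if $H\hat e(s)=s$, and $P_{\mathrm{inc}}(p)$ denotes the probability that it is inconsistent on the observed syndrome.

\begin{theorem}[Error floor of exact marginal decoding]
\label{thm:main}
Fix a Calderbank--Shor--Steane code whose $Z$-check matrix $H_Z$ has minimum qubit degree $\nu\geq2$ and a Tanner graph without 4-cycles. Fix $r\geq3$ noisy measurement rounds. Under independent $X/Z$ phenomenological noise with data error rate $p$ and measurement error rate $q=\Theta(p)$, as $p\to0$,
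\begin{equation}
\begin{aligned}
P_{\mathrm{inc}}(p)&\geq[2-O(p)]\,p\,q^{\kappa-1}=\Omega(p^{\kappa}),\\
\kappa&=\begin{cases}\nu/2+1,&\nu\text{ even},\\ \nu+1,&\nu\text{ odd}.\end{cases}
\end{aligned}
\label{eq:main}
\end{equation}
\end{theorem}

This contains Theorem~1 of Ref.~\cite{Hu2026}, which gives the same exponent under two further hypotheses: that $r\geq5$, and that every nonzero vector in $\ker H_Z$ has weight at least $2\nu+2$. The noise model and the full proof appear in the Methods.

\subsection*{Exchanging equally likely faults}

The proof rests on one rule. Let $A$ be a block of one or two faults, and let $B$ be a disjoint block with the same prior odds. If the decoder selects all of $A$ on a syndrome $s$, then it does not select all of $A$ on $s\oplus H(A\oplus B)$.

The case $\nu=2$ shows how the rule is used. Two consecutive data faults $d_0,d_1$ on one qubit, together with the two measurement faults $m_1,m_2$ between them, have zero syndrome. Hence one syndrome $s$ has lightest explanations $\{d_0,m_1\}$ and $\{d_1,m_2\}$, and another syndrome $s'$ has lightest explanations $\{d_1,m_1\}$ and $\{d_0,m_2\}$. Suppose that the decoder returns $\{d_0,m_1\}$ on $s$. Exchanging $d_0$ with $d_1$ turns $s$ into $s'$, so $d_0$ is not selected on $s'$. Exchanging $m_1$ with $m_2$ also turns $s$ into $s'$, so $m_1$ is not selected either. This excludes both lightest explanations of $s'$. For larger degrees, the same conflict appears after $\lfloor\nu/2\rfloor+1$ exchanges.

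\section{Discussion}
\label{sec:discussion}

The exchange argument shows that the error floor does not depend on how the surrounding code breaks a local tie. The surroundings may favor one explanation of a given syndrome, but they cannot produce consistent outputs along a whole cycle of exchanges. This is why neither the number of neighboring qubits nor the ratio $q/p$ enters the proof. In return, the argument does not say which syndrome in the cycle fails, and it does not give the sizes of the marginal shifts obtained in Ref.~\cite{Hu2026}.

Several ingredients come from earlier work. The zero-syndrome pattern and its halves, the use of a sum of two marginals, and the concentration of the posterior on lightest explanations are taken from Ref.~\cite{Hu2026}. The same patterns are studied in Ref.~\cite{Chytas2026}, which also contains the description of the single-qubit kernel that we rederive below. Comparing decoder inputs that differ by a few flipped bits is a familiar device, used for example in lower bounds on the bit error rate~\cite{Liu2020} and in the analysis of marginal-guided greedy decoding~\cite{Midha2026}. Changing one block at a time is the standard hybrid argument~\cite{Goldwasser1984}. Our contribution is the exchange rule for blocks and its use around a closed cycle, together with a direct count that makes the kernel assumption unnecessary.

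Like the original theorem, our result concerns one pass of exact marginal decoding, with the code and the number of rounds held fixed as $p\to0$. The exchange rule itself holds for any detector error model with independent faults of probability at most $1/2$. Finding suitable cycles of exchanges under circuit-level noise is a natural next step.

\section{Methods}
\label{sec:methods}

We first specify the noise model and prove the exchange rule. We then construct the syndromes to which it applies, identify their lightest explanations, and deduce Theorem~\ref{thm:main}.

\subsection{Phenomenological noise model}

The initial syndrome is known, rounds $0,\dots,r-1$ are noisy, and round $r$ is a perfect readout. For $0\leq t\leq r$, the detector $(h,t)$ fires when the outcome of check $h$ in round $t$ differs from its previous value. Let $N(u)$ be the set of $Z$ checks acting on qubit $u$. For $0\leq t<r$, the following faults occur independently:
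\begin{itemize}
\item the $X$ data fault $d_{u,t}$, with probability $p$, which flips the detectors $(h,t)$ for all $h\in N(u)$;
\item the measurement fault $m_{h,t}$, with probability $q$, which flips the detectors $(h,t)$ and $(h,t+1)$.
\end{itemize}
The proof is unchanged if data faults are also allowed in round $r$. The sector formed by $Z$ faults and $X$ checks is independent of this one and has its own detectors. It therefore does not affect the marginals of the faults above. Since inconsistency in one sector implies inconsistency overall, we restrict $H$ and $e$ to the sector just described.

For a set $S$ of faults with probabilities $p_f$, define the odds
\[
w(S)=\prod_{f\in S}\frac{p_f}{1-p_f}.
\]
The probability of an error $e$ is proportional to $w(e)$. We assume $0<p,q\leq1/2$ throughout, so that $w(S)\leq1$.

\subsection{The exchange rule}

\begin{lemma}[Exchange of equally likely blocks]
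\label{lem:exchange}
Let $A$ and $B$ be disjoint sets of faults with $|A|\in\{1,2\}$ and $w(A)=w(B)$. Let $s$ be an attainable syndrome and put $s'=s\oplus H(A\oplus B)$. Then $A$ is not contained in both $\hat e(s)$ and $\hat e(s')$.
\end{lemma}

\begin{proof}
Let $W_1(s)$ be the sum of $w(e)$ over the explanations of $s$ that contain $A$, and let $W_0(s)$ be the sum over those disjoint from $A$. Write $A=\{i,j\}$, allowing $i=j$. The integer $e_i+e_j-1$ equals $1$ on errors of the first kind, $-1$ on errors of the second kind, and $0$ otherwise. Its posterior mean is $\pi_i(s)+\pi_j(s)-1$, so $A\subseteq\hat e(s)$ implies $W_0(s)<W_1(s)$. The same holds for $s'$.

The injection $e\mapsto e\oplus A\oplus B$ interchanges the syndromes $s$ and $s'$. If $e$ contains $A$, then its image is disjoint from $A$, and
\[
\frac{w(e\oplus A\oplus B)}{w(e)}
=\frac{w(B\setminus e)}{w(A)\,w(B\cap e)}
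=\frac{1}{w(B\cap e)^2}\geq1.
\]
Thus $W_1(s)\leq W_0(s')$ and $W_1(s')\leq W_0(s)$. If both outputs contained $A$, we would obtain the contradiction
\[
W_0(s)<W_1(s)\leq W_0(s')<W_1(s')\leq W_0(s).\qedhere
\]
\end{proof}

\subsection{Halves of a space--time degeneracy}

Fix a qubit $v$ of degree $\nu$, label its checks $1,\dots,\nu$, and write $d_t=d_{v,t}$ and $k=\lfloor\nu/2\rfloor\geq1$. Each set
\[
g_t=\{d_t,d_{t+1},m_{1,t},\dots,m_{\nu,t}\}
\]
has zero syndrome. For even $\nu$, take $\tau=1$ and $g=g_0$, and partition $g$ into the blocks
\begin{equation}
\begin{aligned}
A_0&=\{d_0\},&B_0&=\{d_1\},\\
A_i&=\{m_{i,0}\},&B_i&=\{m_{k+i,0}\},
\end{aligned}
\label{eq:even}
\end{equation}
where $1\leq i\leq k$. For odd $\nu$, take $\tau=2$ and $g=g_0\oplus g_1$, which exists because $r\geq3$, and partition $g$ into
\begin{equation}
\begin{aligned}
A_0&=\{d_0,m_{\nu,1}\},&B_0&=\{d_2,m_{\nu,0}\},\\
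A_i&=\{m_{i,0},m_{i,1}\},&B_i&=\{m_{k+i,0},m_{k+i,1}\}.
\end{aligned}
\label{eq:odd}
\end{equation}
In both cases $Hg=0$ and $|g|=2+\tau\nu=2\kappa$. For each $0\leq i\leq k$, the blocks $A_i$ and $B_i$ contain the same types of faults, so Lemma~\ref{lem:exchange} applies to them in either order.

A \emph{half} is a union of $k+1$ blocks, one from each pair $(A_i,B_i)$. Every half $a$ consists of one data fault and $\kappa-1$ measurement faults, and its complement $a\oplus g$ is a half with the same syndrome. This syndrome involves only checks of $v$. By Eqs.~\eqref{eq:even} and~\eqref{eq:odd}, the numbers of fired detectors in rounds $0,\dots,\tau$ are
\begin{equation}
(k,k)\ \text{for even }\nu,\quad (k+1,1,k+1)\ \text{for odd }\nu.
\label{eq:profile}
\end{equation}

\begin{proposition}[Lightest explanations]
\label{prop:lightest}
If $a$ is a half, $He=Ha$ and $|e|\leq\kappa$, then $e=a$ or $e=a\oplus g$.
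\end{proposition}

\begin{proof}
Suppose first that $e$ contains a data fault $d_{u,t}$ with $u\neq v$. Two qubits share at most one check, so we can choose $\nu-1$ checks of $u$ outside $N(v)$. For each such check $h$, the detector $(h,t)$ does not fire, so a second fault of $e$ flips it. This is either a measurement fault on $h$ or a data fault on another qubit in round $t$. Neither kind touches two checks of $u$, so these faults are distinct. Together with $d_{u,t}$, they are $\nu$ faults of $e$, none of which flips a fired detector outside round $t$. At most $\kappa-\nu$ faults remain to flip those detectors. For even $\nu$, none remains, although Eq.~\eqref{eq:profile} gives at least one such detector. For odd $\nu$, at most one remains, whereas Eq.~\eqref{eq:profile} gives at least three such detectors, spread over more than one round. No single fault flips them all. Hence all data faults of $e$ lie on $v$.

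Now put $c=e\oplus a$, so that $Hc=0$. Let $T$ be the set of rounds $t$ for which $c$ contains an odd number of $d_0,\dots,d_t$. Summing the detector equations of check $h$ over rounds $0,\dots,t$ shows that $m_{h,t}\in c$ exactly when $h\in N(v)$ and $t\in T$. Summing over all rounds, for $h\in N(v)$, shows that $c$ has an even number of data faults. Therefore $c=\bigoplus_{t\in T}g_t$. If $T$ is empty, then $e=a$. Otherwise,
\[
2+\nu|T|\leq|c|\leq|e|+|a|\leq2+\nu\tau.
\]
If $|T|=\tau$, equality holds throughout and $a\subseteq c$. Since $a$ has a measurement fault in each round $0,\dots,\tau-1$, this forces $c=g$. The only other possibility is that $\nu$ is odd and $c=g_t$ for a single $t$. Each block meets $g_t$ in at most one fault, so $a$ contains at most $k+1$ of the $2k+3$ faults of $g_t$. Then $|e|=|a\oplus g_t|>\kappa$, contrary to assumption.
\end{proof}

\subsection{Closing the cycle of exchanges}

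\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be a half. Its syndrome has probability $\Omega(p^\kappa)$. By Proposition~\ref{prop:lightest}, every explanation containing a fault $f\notin g$ has weight greater than $\kappa$, and these finitely many errors have total probability $O(p^{\kappa+1})$. Thus $\pi_f(Ha)=O(p)$. Fix $p$ small enough that $\hat e(Ha)\subseteq g$ for every half $a$. If the decoder is consistent on $Ha$, then $\hat e(Ha)$ and its complement in $g$ are both explanations, and one of them has weight at most $\kappa$. Proposition~\ref{prop:lightest} then gives
\begin{equation}
\hat e(Ha)\in\{a,\ a\oplus g\}.
\label{eq:two-outputs}
\end{equation}

Suppose that the decoder is consistent on the syndrome of every half. Call a half $a$ \emph{selected} if $\hat e(Ha)=a$. By Eq.~\eqref{eq:two-outputs}, exactly one of any two complementary halves is selected. Let $a$ be selected, let $0\leq i\leq k$, and put $a'=a\oplus A_i\oplus B_i$. The block removed from $a$ is contained in $\hat e(Ha)$, so by Lemma~\ref{lem:exchange} it is not contained in $\hat e(Ha')$. It is contained in $a'\oplus g$, so Eq.~\eqref{eq:two-outputs} shows that $a'$ is selected. Performing this exchange for $i=0,\dots,k$ in turn shows that $a\oplus g$ is selected as well as $a$, a contradiction.

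Hence the decoder is inconsistent on $Ha$ for some half $a$, which may depend on $p$. Whichever half this is, the errors $a$ and $a\oplus g$ each have probability $[1-O(p)]\,p\,q^{\kappa-1}$. This proves Eq.~\eqref{eq:main}.
\end{proof}

The following two codes have $X$ stabilizers of weight $2\nu$, so they do not satisfy the kernel assumption of Ref.~\cite{Hu2026}.

\begin{corollary}[Toric and bivariate bicycle codes]
\label{cor:examples}
Under the noise model of Theorem~\ref{thm:main}, the $L\times L$ toric code with $L\geq3$ has $P_{\mathrm{inc}}(p)=\Omega(p^2)$, and the $[[144,12,12]]$ bivariate bicycle code~\cite{Bravyi2024} has $P_{\mathrm{inc}}(p)=\Omega(p^4)$.
\end{corollary}

\begin{proof}
In the toric code, every edge lies on two plaquettes, and two plaquettes share at most one edge. The bivariate bicycle code is defined by the polynomials $x^3+y+y^2$ and $y^3+x+x^2$, with exponents in $\mathbb Z_{12}\times\mathbb Z_6$. Up to sign, the $Z$ checks of each qubit form a translate of one of these two exponent sets, so $\nu=3$. A 4-cycle would require two of the differences within these sets to coincide. The twelve differences $\pm(3,-1)$, $\pm(3,-2)$, $\pm(0,1)$, $\pm(1,-3)$, $\pm(2,-3)$ and $\pm(1,0)$ are distinct, so Theorem~\ref{thm:main} applies to both codes.
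\end{proof}

\textbf{Data and code availability:} This work relies on no numerical data or computer enumeration.

\end{document}
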